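# Quantum state testing with restricted measurements and bounded classical memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of testing whether $\rho=\rho_0\in\mathbb C^{d\times d}$ or $\|\rho-\rho_0\|_1>\varepsilon$ when copies are measured one at a time, each measurement has at most $k$ outcomes, and only $s$ classical bits are kept between copies. A clock and a read-only random seed are free. Let $d\ge4$ be a power of two, $K=\min\{k,d\}$, $\varepsilon\le\varepsilon_0$ and $s\ge C_0\log(d/\varepsilon)$, for absolute constants $\varepsilon_0,C_0$. We show that the worst-case copy complexity is
$$\Theta\left(\frac{d^2}{\varepsilon^2\sqrt{\min\{K,\ s/\log(d/\varepsilon)\}}}\right)\quad\text{and}\quad\Theta\left(\frac{d^3}{\varepsilon^2\sqrt{K\min\{K,\ s/\log(K/s+1/\varepsilon)\}}}\right)$$
for randomized or adaptive schemes and for fixed schemes, respectively. Thus the randomized algorithm of Liu and Acharya, run with a suitable number of outcomes, is optimal at every such memory budget. The best single-copy rate $d^{3/2}/\varepsilon^2$ takes $\Theta(d\log(d/\varepsilon))$ bits. For fixed schemes, a sketching algorithm attains the bound. The lower bounds follow from an extension of the measurement information channel framework to bounded memory, which applies to any family of measurements.

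## 1 Introduction

In quantum state certification, we are given copies of an unknown state $\rho$ and a description of a state $\rho_0$. We must decide whether the two are equal or $\varepsilon$-far in trace norm. The case $\rho_0=\rho_{\rm mm}:=\mathbb I/d$ is *mixedness testing*. With joint measurements the copy complexity is $\Theta(d/\varepsilon^2)$ [OW15, BOW19].

Liu and Acharya [LA24a] determined the cost of measuring each copy separately with at most $k$ outcomes. They describe this restriction as $\log k$ bits of classical memory. That is a budget *per copy*, since their tester sees all $n$ outcomes. However, $n$ is exponential in the number of qubits, so storing the outcomes can itself be an obstacle. This raises the following question.

> **How much of the measurement record must a tester remember, and what does forgetting the rest cost in copies?**

We answer it up to constant factors, provided the tester has at least logarithmic memory.

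### 1.1 Problem setup

Throughout, $d\ge 4$ is a power of two and logarithms are in base 2. A measurement is a POVM $\mathcal M=\{M_x\}$ with finitely many nonzero effects. It returns $x$ with probability $\operatorname{Tr}[M_x\rho]$.

An *$s$-bit tester* has a read-only random seed $R$ of any length and a memory $W_t\in\{0,1\}^s$, with $W_0=0^s$. At time $t=1,\dots,n$ it measures a fresh copy with a POVM $\mathcal M_t$, sees an outcome $x_t$, and sets
$$W_t=F_t(R,W_{t-1},x_t).$$
Its answer is a function of $(R,W_n)$. With probability at least $2/3$, the answer must be YES if $\rho=\rho_0$ and NO if $\|\rho-\rho_0\|_1>\varepsilon$. All functions and measurements may depend on $\rho_0$ and $\varepsilon$, and computation is unrestricted. There is no quantum memory.

As in [LA24a], there are three kinds of schemes.

- **Fixed.** $\mathcal M_t$ depends only on $t$. The seed may still be used to process outcomes.
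- **Randomized.** $\mathcal M_t$ depends on $(t,R)$.
- **Adaptive.** $\mathcal M_t$ depends on $(t,R,W_{t-1})$.

The copy complexity is the least $n$ that suffices for every $\rho_0$. When measurements have at most $k\ge2$ outcomes, we write $K=\min\{k,d\}$.

### 1.2 Prior results

With unlimited memory and outcomes, the copy complexity is $\Theta(d^{3/2}/\varepsilon^2)$ for randomized and adaptive schemes [BCL20, CLO22, CLHL22]. It is $\Theta(d^2/\varepsilon^2)$ for fixed schemes [Yu21, LA24b]. With $k$ outcomes, [LA24a] proved the rates $\Theta(d^2/(\varepsilon^2\sqrt K))$ for randomized schemes and $\Theta(d^3/(\varepsilon^2K))$ for fixed ones. Acharya, Dharmavarapu, Liu and Yu [ADLY26] extended the first lower bound to adaptive schemes.

These results say little about total memory. Merging outcomes that lead to the same memory state turns an $s$-bit tester into an adaptive scheme with $2^s$ outcomes. Then [ADLY26] gives $\Omega(d^2/(\varepsilon^2\sqrt{\min\{2^s,d\}}))$, which shows no cost of memory once $s\ge\log d$. We know of no stronger earlier bound.

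### 1.3 New results

Below, $\varepsilon_0\le1/2$ and $C_0$ are absolute constants, and $0<\varepsilon\le\varepsilon_0$. All lower bounds hold for mixedness testing and for every $s\ge1$.

**Randomized and adaptive measurements.**

**Theorem 1.1.** *For $s\ge C_0\log(d/\varepsilon)$, the copy complexity of $s$-bit testers with randomized or adaptive $k$-outcome measurements is*
$$\Theta\left(\frac{d^2}{\varepsilon^2\sqrt{\min\{K,\ s/\log(d/\varepsilon)\}}}\right).$$

This replaces $2^s$ in the previous bound by $s/\log(d/\varepsilon)$. Up to constants, the best use of $s$ bits is to store a histogram of about $s/\log(d/\varepsilon)$ outcomes. Neither finer measurements nor adaptivity improves on that.

**Fixed measurements.** Here finer measurements do help.

**Theorem 1.2.** *For $s\ge C_0\log(d/\varepsilon)$, the copy complexity of $s$-bit testers with fixed $k$-outcome measurements is*
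$$\Theta\left(\frac{d^3}{\varepsilon^2\sqrt{K\min\{K,\ s/\log(K/s+1/\varepsilon)\}}}\right).$$

For example, take constant $\varepsilon$ and $s=\lceil C_0\log(d/\varepsilon)\rceil$. Two outcomes need $\Theta(d^3)$ copies. With $d$ outcomes, $\Theta(d^{5/2})$ copies suffice, although their histogram cannot be stored.

**The order of the measurements.** Yu [Yu21] applies one POVM $\mathcal M_{\rm MUB}$ to every copy. It measures in a uniformly random one of $d+1$ mutually unbiased bases and reports the basis and the result. In [LA24a, Section 9.2], the same bases are used one after another. The two schemes have the same copy complexity, but they need very different amounts of memory.

**Theorem 1.3.** *For $s\ge C_0\log(d/\varepsilon)$, the copy complexity of mixedness testing by $s$-bit testers that only use $\mathcal M_{\rm MUB}$ is*
$$\Theta\left(\frac{d^3}{\varepsilon^2\sqrt{\min\{d^2,\ s/\log(d^2/s+1/\varepsilon)\}}}\right).$$

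| Scheme | Optimal number of copies | Bits needed to attain it |
|---|---|---|
| Randomized or adaptive | $d^{3/2}/\varepsilon^2$ | $d\log(d/\varepsilon)$ |
| Fixed | $d^2/\varepsilon^2$ | $d\log(1/\varepsilon)$ |
| $\mathcal M_{\rm MUB}$ only | $d^2/\varepsilon^2$ | $d^2\log(1/\varepsilon)$ |

*Table 1. Mixedness testing with no limit on the number of outcomes, up to constant factors. The last column is new.*

### 1.4 Related work

**Other resources in quantum testing.** Quantum memory is studied in [CCHL21], joint measurements on few copies in [WC26], and quantum communication in [DSW26]. These works do not charge for storing classical data.

**Classical testing with little memory.** Diakonikolas, Gouleakis, Kane and Rao [DGKR19] proved memory–sample tradeoffs for testing discrete distributions. Canonne and Yang [CY24] obtained streaming testers from domain compression, and Section 6 uses the same idea. Braverman, Garg and Woodruff [BGW20] showed that predicting the majority of $n$ random bits takes $\Omega(\log n)$ bits of memory, and proved direct-sum versions. Our logarithmic factors come from the phenomenon they identified.

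**Organization.** Section 2 states the general lower bound and explains its proof. Section 3 lists standard tools. Sections 4 and 5 prove the lower bound, and Sections 6 and 7 give the algorithms. Three supporting proofs are in the appendix.

## 2 Our techniques

### 2.1 A memory lower bound via the measurement information channel

The *measurement information channel* (MIC) of [LA24a] is
$$\mathcal H_{\mathcal M}(A)=\sum_xM_x\frac{\operatorname{Tr}[M_xA]}{\operatorname{Tr}[M_x]}.$$
It is positive semidefinite for the Hilbert–Schmidt inner product, and it preserves the space $\mathbb H^\circ$ of traceless Hermitian matrices. Let $\mathcal H^\circ_{\mathcal M}$ be its restriction to $\mathbb H^\circ$.

**Theorem 2.1.** *Let $\varepsilon\le\varepsilon_0$, $s\ge1$, $0<\lambda\le1$ and $0<\kappa\le d^2$. Suppose every allowed POVM satisfies*
$$\|\mathcal H^\circ_{\mathcal M}\|_{\rm op}\le\lambda,\qquad\|\mathcal H^\circ_{\mathcal M}\|_1\le\lambda\kappa.$$
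*Put $m(a)=\min\{\kappa,\ s/\log(a/s+1/\varepsilon)\}$. Then adaptive and fixed $s$-bit mixedness testers need, respectively,*
$$n_A=\Omega\left(\frac{d^2}{\varepsilon^2\lambda\sqrt{m(d^2)}}\right),\qquad n_F=\Omega\left(\frac{d^3}{\varepsilon^2\lambda\sqrt{\kappa\,m(\kappa)}}\right)$$
*copies.*

One can read $\kappa$ as the number of directions that a measurement senses, and $m$ as the number that the tester can track. As $s\to\infty$, the theorem recovers the adaptive bound of [ADLY26] and the fixed bound of [LA24a].

### 2.2 From the chi-square divergence to the Laplacian

The method of [LA24a] bounds a divergence between distributions of the whole record. It therefore cannot account for what the tester forgets.

We instead study the rejection probability as a function of $\rho$. A correct tester makes its Laplacian large at some state near $\rho_{\rm mm}$. At that single state, the memory is a Markov chain. The Laplacian then depends on the past only through the conditional mean of the *score* (the gradient of the log-likelihood) given the memory.

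For a sub-Gaussian score, this conditional mean is controlled by mutual information [BHÖ20, BÖ21]. Our scores have large jumps, because an outcome can have probability of order $1/d$. Section 4 handles the jumps by switching off a direction once it has accumulated too much quadratic variation.

### 2.3 The logarithmic factor

Information about a block of $L$ outcomes must stay in memory for the next $L$ steps if it is to be used after them. The information that survives in this way, summed over dyadic values of $L$, is at most $s$. Hence some scale carries only a logarithmic fraction of the memory, and everything remembered for longer must pass through it.

Charging separate memory to different time scales is the idea of [BGW20]. We implement it with a telescoping sum of conditional entropies.

## 3 Preliminaries

We regard $\mathbb H^\circ$ as a Euclidean space of dimension $d^2-1$, and $\|\cdot\|$ denotes the Euclidean norm. Entropy $H$ and mutual information $I$ are in bits. The letters $c,C$ denote positive absolute constants.

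We use three standard facts.

- **Donsker–Varadhan.** $\mathbb E_Qg\le{\rm KL}(Q\|P)+\ln\mathbb E_Pe^g$.
- **Golden–Thompson.** $\operatorname{Tr}e^{A+B}\le\operatorname{Tr}[e^Ae^B]$ for Hermitian $A,B$.
- **Gaussian matrices.** A standard Gaussian vector in the space of $d\times d$ Hermitian matrices has expected operator norm at most $c_1\sqrt d$, for an absolute constant $c_1\ge1$ [Ver18, Section 4.4].

We also use the following two results.

**Fact 3.1** ([LA24a, Section 5.1]). *A POVM with at most $k$ outcomes has $\|\mathcal H_{\mathcal M}\|_{\rm op}\le1$ and $\|\mathcal H_{\mathcal M}\|_1\le K$.*

**Fact 3.2** ([KR05]). *If $d$ is a power of two, there are $d+1$ mutually unbiased bases. Their $d(d+1)$ rank-one projectors $\psi_x$ satisfy*
$$\sum_x\operatorname{Tr}[\psi_xA]^2=\operatorname{Tr}[A]^2+\operatorname{Tr}[A^2]$$
*for every Hermitian $A$.*

In particular, $\mathcal M_{\rm MUB}=\{\psi_x/(d+1)\}$ has $\mathcal H^\circ={\rm Id}/(d+1)$.

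## 4 What a summary can remember about a martingale

**Lemma 4.1.** *Let $X=(x_1,\dots,x_L)$ and $W$ be jointly distributed, with finite ranges. Let $\xi_1,\dots,\xi_L\in\mathbb R^D$ be martingale differences for the filtration of $X$, with conditional covariances $\Gamma_u$. Suppose that, always,*
$$\Gamma_u\preceq\lambda\mathbb I,\qquad\operatorname{Tr}\Gamma_u\le\lambda\kappa,\qquad\|\xi_u\|^2\le b.$$
*Then, for $S=\sum_u\xi_u$ and every $T\ge\max\{\lambda L,b\}$,*
$$\mathbb E\,\|\mathbb E[S\mid W]\|^2\le CT\left(I(X;W)+\kappa(b/T)^3\right).$$

*Proof.* Set $Q_0=0$. Let $\Pi_u$ be the spectral projection of $Q_{u-1}$ onto $[0,2T]$, and put
$$\eta_u=\Pi_u\xi_u,\qquad Q_u=Q_{u-1}+\eta_u\eta_u^\top.$$
The projection $\Pi_u$ is determined before step $u$. Thus $\eta_u$ and $\xi_u-\eta_u$ are martingale differences.

The update changes $Q_{u-1}$ only on the range of $\Pi_u$, where the result has norm at most $2T+b$. By induction, $Q_u\preceq3T\,\mathbb I$ for all $u$. We treat $S'=\sum_u\eta_u$ and $S-S'$ separately.

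**The main part.** For real $z$ we have $e^{z-z^2/2}\le1+z+z^2/2$, as in [BT08]. Indeed, $\ln(1+z+z^2/2)-z+z^2/2$ vanishes at zero, and its derivative has the sign of $z$.

Apply this with $z=\langle v,\eta_u\rangle$ and take successive conditional expectations. We get
$$\mathbb E\exp\left(\langle v,S'\rangle-\tfrac12v^\top Q_Lv\right)\le e^{T\|v\|^2/2}.$$
Since $Q_L\preceq3T\,\mathbb I$, this implies $\mathbb Ee^{\langle v,S'\rangle}\le e^{2T\|v\|^2}$.

Donsker–Varadhan with $v=\mathbb E[S'\mid W=w]/(4T)$ now gives
$$\|\mathbb E[S'\mid W=w]\|^2\le8T\,{\rm KL}(P_{X|W=w}\|P_X).$$
Averaging over $w$ yields $\mathbb E\|\mathbb E[S'\mid W]\|^2\le8T\,I(X;W)$.

**The remainder.** We use the following claim, proved in Appendix A.

**Claim 4.2.** *For all $u$, $\ \mathbb E\operatorname{rank}(\mathbb I-\Pi_u)\le C\kappa(b/T)^3$.*

By orthogonality of martingale differences,
$$\mathbb E\|S-S'\|^2=\sum_u\mathbb E\operatorname{Tr}[(\mathbb I-\Pi_u)\Gamma_u]\le\lambda\sum_u\mathbb E\operatorname{rank}(\mathbb I-\Pi_u)\le CT\kappa(b/T)^3.$$
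Taking the conditional mean given $W$ cannot increase this second moment. The lemma follows from $\|v+v'\|^2\le2\|v\|^2+2\|v'\|^2$. ∎

## 5 Lower bound framework with bounded memory

Fix a correct $s$-bit mixedness tester that uses $n$ copies and satisfies the hypotheses of Theorem 2.1.

### 5.1 Choosing the hard directions

Put $a=d^2$ for an adaptive scheme and $a=\kappa$ for a fixed one. In both cases $\kappa\le a$. Define
$$\Lambda=3n\lambda a/d^2.$$
We choose a subspace $\mathcal V\subseteq\mathbb H^\circ$ and deterministic positive semidefinite operators $G_t$ on it.

- For an adaptive scheme, take $\mathcal V=\mathbb H^\circ$ and $G_t=\lambda\mathbb I$.
- For a fixed scheme, we follow [LA24a] and use the least informative directions. The operator $\sum_t\mathcal H^\circ_{\mathcal M_t}$ has trace at most $n\lambda\kappa$. Let $\mathcal V$ be spanned by its eigenvectors with eigenvalue at most $2n\lambda\kappa/(d^2-1)$. Let $G_t$ be the compression of $\mathcal H^\circ_{\mathcal M_t}$ to $\mathcal V$.

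In both cases $\dim\mathcal V\ge(d^2-1)/2$. Moreover, whichever measurement is used at time $t$,
$$\langle v,\mathcal H_{\mathcal M_t}(v)\rangle\le\langle v,G_tv\rangle\ \ (v\in\mathcal V),\qquad G_t\preceq\lambda\mathbb I,\qquad\sum_tG_t\preceq\Lambda\mathbb I.\tag{1}$$

Let $f(\rho)$ be the probability of answering NO. Let $\nabla^2_{\mathcal V}$ be the Laplacian along $\mathcal V$. The next lemma is a Gaussian interpolation argument, proved in Appendix B.

**Lemma 5.1.** *If $\varepsilon\le\varepsilon_0$, there is a state $\rho\succeq\mathbb I/(2d)$ with $\nabla^2_{\mathcal V}f(\rho)\ge c\,d^3/\varepsilon^2$.*

The function $f$ is an average, over the seed, of polynomials of degree at most $n$ that are bounded on the set of states. Differentiation therefore commutes with the average, so some value of the seed satisfies the same inequality.

From now on we fix that seed and that $\rho$. The function $f$ refers to this seed, and all probabilities refer to the input $\rho$. Given the outcomes up to time $t$, the law of the future now depends only on $W_t$. We call this the Markov property.

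### 5.2 Relating the Laplacian to the memory

Let $M_t$ be the effect observed at time $t$, and let $P_{\mathcal V}$ be the orthogonal projection onto $\mathcal V$. Define
$$\xi_t=\frac{P_{\mathcal V}(M_t)}{\sqrt{2d}\,\operatorname{Tr}[M_t\rho]},\qquad S_t=\sum_{u\le t}\xi_u,\qquad\mu_t=\mathbb E[S_t\mid W_t].$$
The $\xi_t$ are martingale differences, because the effects of a POVM sum to $\mathbb I$ and $P_{\mathcal V}(\mathbb I)=0$.

Every effect $M$ satisfies $\operatorname{Tr}[M\rho]\ge\operatorname{Tr}[M]/(2d)$. Hence the conditional covariance $\Gamma_t$ of $\xi_t$ satisfies
$$\langle v,\Gamma_tv\rangle=\sum_{M\in\mathcal M_t}\frac{\operatorname{Tr}[Mv]^2}{2d\operatorname{Tr}[M\rho]}\le\langle v,\mathcal H_{\mathcal M_t}(v)\rangle.$$
Using also $\|M\|_{\rm HS}\le\operatorname{Tr}M$, we obtain
$$\Gamma_t\preceq G_t\preceq\lambda\mathbb I,\qquad\operatorname{Tr}\Gamma_t\le\lambda\kappa,\qquad\|\xi_t\|^2\le2d.\tag{2}$$

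The rest of the proof bounds the quantity
$$\mathcal E=\sum_{t=1}^n\mathbb E\langle\mu_{t-1},G_t\mu_{t-1}\rangle$$
from both sides.

**Lemma 5.2.** *We have $\nabla_{\mathcal V}^2f(\rho)\le2d\sqrt{\mathcal E}$. Consequently, $\mathcal E\ge c\,d^4/\varepsilon^4$.*

*Proof.* A record has probability $\prod_t\operatorname{Tr}[M_t\rho]$, and each factor is linear in $\rho$. Differentiate twice and sum over an orthonormal basis of $\mathcal V$. This gives
$$\nabla^2_{\mathcal V}f(\rho)=4d\sum_t\mathbb E\big[\mathbf 1_{\rm NO}\,\langle S_{t-1},\xi_t\rangle\big].$$
Given $W_{t-1}$, the pair $(\xi_t,\mathbf 1_{\rm NO})$ is independent of $S_{t-1}$. We may therefore replace $S_{t-1}$ by $\mu_{t-1}$.

The sum $Y=\sum_t\langle\mu_{t-1},\xi_t\rangle$ is a sum of martingale differences. So $\mathbb EY=0$, and $\mathbb EY^2\le\mathcal E$ by (2). Hence
$$\nabla^2_{\mathcal V}f(\rho)=4d\,\mathbb E[(\mathbf 1_{\rm NO}-\tfrac12)Y]\le2d\sqrt{\mathcal E}.$$
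Lemma 5.1 gives the second statement. ∎

### 5.3 Finding a time scale with little memory

Ignoring the memory limit, Jensen's inequality, orthogonality, (1) and (2) give
$$\mathcal E\le\sum_t\sum_{u<t}\mathbb E\langle\xi_u,G_t\xi_u\rangle\le\lambda n\Lambda\kappa.\tag{3}$$
The next lemma uses the memory limit to improve the factor $\kappa$.

**Lemma 5.3.** *Let $q\ge1$ and $L_0\ge2d/\lambda$ be integers, and put $r=\kappa\,(2d/(\lambda L_0))^3$. Then*
$$\mathcal E\le C\lambda n\Big[\Lambda\,(s/q+r)+\lambda2^{q-1}L_0\,(s+r)\Big].$$

*Proof.* For $t\le0$, set $W_t=W_0$ and $\xi_t=0$, and let $x_t$ be constant.

**Step 1: choosing the scale.** For a time $\tau$ and a length $L$, let $B_\tau=(\tau-2L,\tau-L]$. Define
$$J(\tau,L)=I(x_{B_\tau};W_\tau\mid W_{\tau-2L}).$$
The pair $(W_{\tau-2L},x_{B_\tau})$ determines $W_{\tau-L}$. By the Markov property,
$$J(\tau,L)=H(W_\tau\mid W_{\tau-2L})-H(W_\tau\mid W_{\tau-L}).$$
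Summing over $L=L_0,2L_0,\dots,2^{q-1}L_0$, the right side telescopes to at most $s$. So one of these values of $L$ has $\sum_{\tau=1}^nJ(\tau,L)\le ns/q$. Fix it.

Next choose a residue class $\mathcal R$ modulo $L$ that carries at most a $1/L$ fraction of this sum. With $\mathcal T=\mathcal R\cap(L,n]$, we have
$$\sum_{\tau\in\mathcal T}J(\tau,L)\le\frac{ns}{qL},\qquad|\mathcal T|\le\frac nL.$$

**Step 2: compressing each block.** For $\tau\in\mathcal T$, let
$$Z_\tau=\mathbb E\Big[\sum_{u\in B_\tau}\xi_u\ \Big|\ W_{\tau-2L},W_\tau\Big].$$
Apply Lemma 4.1 conditionally on $W_{\tau-2L}$, with $b=2d$ and $T=\lambda L$. It gives $\mathbb E\|Z_\tau\|^2\le C\lambda L\,(J(\tau,L)+r)$. Therefore
$$\sum_{\tau\in\mathcal T}\mathbb E\|Z_\tau\|^2\le C\lambda n\,(s/q+r).\tag{4}$$

The Markov property has two further consequences. First, for $t\ge\tau$,
$$\mathbb E\Big[\sum_{u\in B_\tau}\xi_u\ \Big|\ W_t\Big]=\mathbb E[Z_\tau\mid W_t].$$
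Second, $Z_\tau$ has mean zero given the past up to time $\tau-2L$, and it is determined at time $\tau$. Taking alternate elements of $\mathcal T$ thus splits $(Z_\tau)$ into two martingale difference sequences.

**Step 3: summing over time.** Fix $t<n$, and let $\tau^*$ be the first element of $\mathcal R$ greater than $t$. The blocks $B_\tau$ with $\tau\in\mathcal T$ and $\tau\le t$ cover all positive times up to $\tau^*-2L$. Let $N_t$ be the sum of $\xi_u$ over the remaining interval $(\tau^*-2L,t]$. Then
$$\mu_t=\mathbb E\Big[\sum_{\tau\in\mathcal T,\ \tau\le t}Z_\tau\ \Big|\ W_t\Big]+\mathbb E[N_t\mid W_t].$$

The remaining interval has length less than $2L$. Apply Lemma 4.1 conditionally on $W_{\tau^*-2L}$, with $T=2\lambda L$ and mutual information at most $s$. Together with Jensen's inequality, it gives
$$\mathbb E\|\mathbb E[N_t\mid W_t]\|^2\le C\lambda L(s+r).$$

For the first term of $\mu_t$, use Jensen's inequality and orthogonality within each of the two sequences. Since $G_{t+1}$ is deterministic and at most $\lambda\mathbb I$,
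$$\mathbb E\langle\mu_t,G_{t+1}\mu_t\rangle\le4\sum_{\tau\in\mathcal T}\mathbb E\langle Z_\tau,G_{t+1}Z_\tau\rangle+C\lambda^2L(s+r).$$
Summing over $t$ and using (1), (4) and $L\le2^{q-1}L_0$ proves the lemma. ∎

### 5.4 Proof of Theorem 2.1

Put
$$\ell=\log(a/s+1/\varepsilon)\ge1,\qquad m=\min\{\kappa,s/\ell\},\qquad n^*=\frac{d^3}{\lambda\varepsilon^2\sqrt{am}}.$$
Both claims of the theorem say that $n=\Omega(n^*)$. We may assume $n\le n^*$. Then
$$\Lambda\le dy,\qquad\text{where }y=3\varepsilon^{-2}\sqrt{a/m}.$$
We claim that
$$\mathcal E\le C\lambda n\,dy\,m.\tag{5}$$

If $m=\kappa$, this follows from (3).

Otherwise $m=s/\ell$, so $a/m\ge\max\{1,a/s\}$. It follows that $y^2\ge a/s+1/\varepsilon=2^\ell$. Apply Lemma 5.3 with
$$L_0=\lceil2dy^{2/3}/\lambda\rceil,\qquad q=\lceil\ell/12\rceil.$$
For its first term, $r\le\kappa/y^2\le m$ and $s/q\le12m$. For its second term,
$$\lambda L_0\le3dy^{2/3},\qquad2^{q-1}\le y^{1/6},\qquad s+r\le(2\log y+1)m\le Cy^{1/6}m.$$
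Both terms in the bracket are thus $O(dym)$, which proves (5).

Combining (5) with Lemma 5.2 gives
$$c\,d^4/\varepsilon^4\le3C\lambda nd\sqrt{am}/\varepsilon^2.$$
That is, $n=\Omega(n^*)$. ∎

### 5.5 The lower bounds in Theorems 1.1–1.3

For $k$ outcomes, Fact 3.1 allows $\lambda=1$ and $\kappa=K$. The bound on $n_F$ is then exactly the lower bound of Theorem 1.2.

For Theorem 1.1, we check that $m(d^2)=O(\min\{K,s/\log(d/\varepsilon)\})$.

- If $s\le d^{3/2}$ or $1/\varepsilon\ge\sqrt d$, then $\log(d^2/s+1/\varepsilon)=\Omega(\log(d/\varepsilon))$.
- Otherwise $s/\log(d/\varepsilon)=\Omega(d)$, and it suffices that $m(d^2)\le K\le d$.

For Theorem 1.3, take $\lambda=1/(d+1)$ and $\kappa=d^2$.

## 6 Algorithm for randomized measurements

We use the algorithm of [LA24a, Section 7]. For powers of two $2\le m\le d$ with $d\ge100$, it certifies any state with $O(d^2/(\varepsilon^2\sqrt m))$ copies. It splits the copies into $O(1)$ groups and measures each group with one $m$-outcome POVM chosen by the seed. Smaller dimensions can be embedded in dimension 128.

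Given the seed, the outcomes within a group are i.i.d. It therefore suffices to store each group's histogram. A uniformly random ordering of the histogram, drawn from an unused part of the seed, has the same law as the original record.

The histograms take $O(m\log(d/\varepsilon))$ bits. Let $m$ be the largest power of two not exceeding $\min\{K,cs/\log(d/\varepsilon)\}$, for a small constant $c$. If $C_0$ is large enough, then $m\ge2$. This completes the proof of Theorem 1.1. ∎

## 7 Algorithm for fixed measurements

### 7.1 Flattening the target

Small counters require every recorded outcome to be rare under $\rho_0$. We arrange this with a quantum version of the splitting reduction of [DK16]. The proof is in Appendix C.

**Lemma 7.1.** *For every state $\rho_0$ on $\mathbb C^d$, there is a channel $\mathcal N$ into dimension $2d$ such that $\mathcal N(\rho_0)\preceq\mathbb I/d$ and, for every state $\rho$,*
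$$\|\mathcal N(\rho)-\mathcal N(\rho_0)\|_{\rm HS}^2\ge\frac{\|\rho-\rho_0\|_1^2}{4d}.$$

### 7.2 Sketching the outcomes

Partition the projectors of Fact 3.2 into $\nu=d(d+1)/\kappa$ groups of size $\kappa$. Let $0<\lambda\le1$ satisfy $\lambda\sum_{x\in g}\psi_x\preceq\mathbb I$ for every group $g$. The POVM $\mathcal M_g$ has the *marked* effects $\lambda\psi_x$, $x\in g$, and one further effect if needed to sum to $\mathbb I$.

**Theorem 7.2.** *Let $\sigma_0\preceq2\mathbb I/d$ be a state, $0<\varepsilon\le1/2$, and $1\le m\le\kappa$ an integer. Algorithm 1 distinguishes $\sigma=\sigma_0$ from $\|\sigma-\sigma_0\|_{\rm HS}^2\ge\varepsilon^2/(2d)$ with probability at least $2/3$. It uses*
$$O\left(\frac{d^3}{\lambda\varepsilon^2\sqrt{\kappa m}}\right)\text{ copies}\quad\text{and}\quad O\left(m\log\frac{\kappa}{m\varepsilon}+\log\frac d{\lambda\varepsilon}\right)\text{ bits}.$$

Write $p(x)=\lambda\operatorname{Tr}[\psi_x\sigma]$ and $p_0(x)=\lambda\operatorname{Tr}[\psi_x\sigma_0]$. Set
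$$M=200m,\qquad\gamma=\frac{\lambda^2\varepsilon^2}{2d},\qquad N=\left\lceil\frac{2\cdot10^4\,d}{\lambda\varepsilon^2}\sqrt{\frac\kappa m}\right\rceil,\qquad U=\left\lceil\frac{24N\lambda\kappa}d+\log(100\nu)\right\rceil.$$
The algorithm stores a CountSketch [CCF02] in place of each histogram.

> **Algorithm 1: certification with fixed measurements and bounded memory**
>
> 1. From the seed, draw independent uniform buckets $h(x)\in[M]$ and signs $z(x)\in\{\pm1\}$. Let $v_x=z(x)e_{h(x)}\in\mathbb R^M$ for marked outcomes, and $v_x=0$ otherwise.
> 2. For each group $g$ in turn:
>    - Measure $2N$ copies with $\mathcal M_g$. Answer NO if $U$ of the outcomes are marked.
>    - Keep the sum of $v_x$ over the first $N$ outcomes, and the sum over the last $N$.
>    - Divide each sum by $N$ and subtract $\sum_{x\in g}p_0(x)v_x$, obtaining $Y_g$ and $Y_g'$.
>    - Round $\langle Y_g,Y_g'\rangle$ to the nearest multiple of $\gamma/(10\nu)$, add it to a running total, and erase the two sums.
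> 3. Answer NO if the total exceeds $\gamma/4$, and YES otherwise.

*Proof.* The algorithm uses $2N\nu$ copies, which has the stated order.

**The sketch.** Let $\delta=p-p_0$. Fact 3.2 gives $\|p\|^2\le2\lambda^2$, and $\|\delta\|^2\ge\gamma$ under the alternative. Define
$$\mu=\sum_g\Big\|\sum_{x\in g}\delta(x)v_x\Big\|^2,\qquad P_{g,j}=\sum_{x\in g:\ h(x)=j}p(x),\qquad V=\sum_{g,j}P_{g,j}^2.$$
Expanding the squares gives $\mathbb E\mu=\|\delta\|^2$ and $\operatorname{Var}\mu\le2\|\delta\|^4/M$. Under the alternative, Chebyshev's inequality gives $\mu\ge\gamma/2$ except with probability $0.04$.

By Cauchy–Schwarz within each group,
$$\mathbb EV\le(1+\kappa/M)\|p\|^2\le4\lambda^2\kappa/m.$$
So, except with probability $0.04$, we have $\sqrt V\le10\lambda\sqrt{\kappa/m}$, and hence $\sqrt V/N\le10^{-3}\gamma$.

**The statistic.** Condition on a seed for which these bounds hold. Ignore early rejection for now, and put $Z=\sum_g\langle Y_g,Y'_g\rangle$.

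The vectors $Y_g,Y_g'$ are all independent. Their mean is $\sum_{x\in g}\delta(x)v_x$, and their covariance is at most $N^{-1}\operatorname{diag}(P_{g,j})_j$. Therefore $\mathbb EZ=\mu$ and
$$\operatorname{Var}Z\le\frac V{N^2}+\frac{2\mu\sqrt V}N\le10^{-6}\gamma^2+2\cdot10^{-3}\gamma\mu.$$
Rounding changes the total by at most $\gamma/20$. Under the null, $\mu=0$ and an error requires $Z>0.2\gamma$. Under the alternative, an error requires $Z\le0.3\gamma\le0.6\mu$. By Chebyshev's inequality, each has probability less than $0.03$.

**Early rejection.** This is an error only under the null. There the number of marked outcomes in a group is binomial, with mean at most $4N\lambda\kappa/d\le U/6$. By the Chernoff bound it reaches $U$ with probability at most $2^{-U}\le1/(100\nu)$. The total error probability is thus below $1/3$.

**Memory.** The two sums form a vector in $\mathbb Z^{2M}$ of $\ell_1$ norm at most $U$. The number of such vectors is at most
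$$2^{2M}\binom{U+2M}{2M}\le\Big(2e\big(1+\tfrac U{2M}\big)\Big)^{2M}.$$
We have $U=O\big(m(\kappa/m)^{3/2}\varepsilon^{-2}+\log d\big)$. So the sums take $O(m\log(\kappa/(m\varepsilon))+\log d)$ bits.

Finally, $|\langle Y_g,Y'_g\rangle|\le4$. The running total and the count of marked outcomes therefore take $O(\log(d/(\lambda\varepsilon)))$ bits. ∎

### 7.3 The upper bounds in Theorems 1.2 and 1.3

For Theorem 1.2, apply the channel of Lemma 7.1 and use Theorem 7.2 in dimension $2d$. Take $\lambda=1$, and let $\kappa$ be the largest power of two below $K$. Split each basis into groups of size $\kappa$. The channel followed by $\mathcal M_g$ is a fixed POVM on $\mathbb C^d$ with at most $\kappa+1\le k$ outcomes. Set $a=K$.

For Theorem 1.3, no flattening is needed. Use one group, with $\kappa=d(d+1)$ and $\lambda=1/(d+1)$. Set $a=d^2$.

In both cases $a/2\le\kappa\le2a$. Put
$$\ell=\log(a/s+1/\varepsilon),\qquad m=\min\{\kappa,\lfloor cs/\ell\rfloor\},$$
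where $c\le1$ is a small constant. Since $\ell\le2\log(d/\varepsilon)$, taking $C_0\ge2/c$ ensures $cs/\ell\ge1$. Then $\kappa/m\le4\ell2^\ell/c$, so
$$m\log\frac\kappa{m\varepsilon}\le cs\,\big(3+\log(4/c)\big).$$
Choose $c$ small and then $C_0$ large. The algorithm fits in $s$ bits, and Theorem 7.2 gives the required numbers of copies. ∎

### 7.4 Remarks

**On the model.** The fixed algorithm processes outcomes with randomness, as do the fixed $k$-outcome algorithms of [LA24a]. For a general target, its measurements also depend on $\rho_0$, through Lemma 7.1. The lower bounds allow both.

**Very small memory.** For $s<C_0\log(d/\varepsilon)$, our lower bounds remain valid, but we do not claim they are tight. They show that even the two-outcome rate $O(d^2/\varepsilon^2)$ requires $\Omega(\log(d/\varepsilon))$ bits.

## Appendix A: Proof of Claim 4.2

We use the Golden–Thompson method of [AW02]. As in [HKZ12], the potential $\phi(z)=e^z-z-1\ge0$ avoids any dependence on the ambient dimension.

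Let
$$A_u=\Pi_u\Gamma_u\Pi_u,\qquad y_u=\eta_u\eta_u^\top-A_u,\qquad Y_u=\sum_{j\le u}y_j,\qquad\theta=(bT)^{-1/2}.$$
Write $\mathbb E_{u-1}$ for expectation given the first $u-1$ outcomes. Then
$$\mathbb E_{u-1}y_u=0,\qquad\mathbb E_{u-1}y_u^2\preceq bA_u,\qquad\theta y_u\preceq\mathbb I.$$
Since $e^z\le1+z+z^2$ for $z\le1$, it follows that $\mathbb E_{u-1}e^{\theta y_u}\preceq\mathbb I+A_u/T$.

Put $\Phi_u=\mathbb E\operatorname{Tr}\phi(\theta Y_u)=\mathbb E\operatorname{Tr}e^{\theta Y_u}-D$. We have $e^z\le2\phi(z)+2$, $A_u\preceq\lambda\mathbb I$ and $\operatorname{Tr}A_u\le\lambda\kappa$. Golden–Thompson therefore gives
$$\Phi_u-\Phi_{u-1}\le\frac1T\,\mathbb E\operatorname{Tr}[e^{\theta Y_{u-1}}A_u]\le\frac{2\lambda}T(\Phi_{u-1}+\kappa).$$
As $\Phi_0=0$ and $\lambda L\le T$, we get $\Phi_u\le e^2\kappa$ for all $u\le L$.

Finally, $Q_u\preceq Y_u+T\,\mathbb I$. So the number of eigenvalues of $Q_u$ above $2T$ is at most the number of eigenvalues of $Y_u$ above $T$. Its expectation is at most
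$$\frac{\Phi_u}{\phi(\theta T)}\le720e^2\kappa\,(b/T)^3,$$
because $\phi(z)\ge z^6/720$ for $z\ge0$. ∎

## Appendix B: Proof of Lemma 5.1

Let $B_u$ be standard Brownian motion in $\mathcal V$, and put $D=\dim\mathcal V$. Since $d\ge4$, we have $D\ge8$ and $D\ge2d^2/5$. Set
$$u_0=(500c_1\varepsilon)^2/d^3,\qquad\varepsilon_0=10^{-4}c_1^{-2}.$$

The matrix $B_{u_0}$ is a conditional expectation of a Gaussian matrix of variance $u_0$ in the full Hermitian space. Hence $\mathbb E\|B_{u_0}\|_{\rm op}\le c_1\sqrt{u_0d}$. By Doob's maximal inequality, with probability at least $0.9$,
$$\sup_{u\le u_0}\|B_u\|_{\rm op}<10c_1\sqrt{u_0d}\le\frac1{2d}.$$

The Chernoff bound gives $\Pr[\chi^2_D\le D/20]\le(e/20)^{D/2}\le0.1$. Thus $\|B_{u_0}\|_{\rm HS}^2\ge u_0d^2/50$ with probability at least $0.9$. When both events hold,
$$\|B_{u_0}\|_1\ge\frac{\|B_{u_0}\|_{\rm HS}^2}{\|B_{u_0}\|_{\rm op}}>\frac{\sqrt{u_0d^3}}{500c_1}=\varepsilon.$$

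Let $\tau$ be the smaller of $u_0$ and the first time $\|B_u\|_{\rm op}=1/(2d)$. Up to time $\tau$, the matrix $\rho_{\rm mm}+B_u$ is a state and is at least $\mathbb I/(2d)$. With probability at least $4/5$, the stopped state is $\varepsilon$-far from $\rho_{\rm mm}$. Correctness of the tester and Itô's formula give
$$\frac15=\frac45\cdot\frac23-\frac13\le\mathbb Ef(\rho_{\rm mm}+B_\tau)-f(\rho_{\rm mm})=\frac12\,\mathbb E\int_0^\tau\nabla^2_{\mathcal V}f(\rho_{\rm mm}+B_u)\,du.$$
Since $\tau\le u_0$, some state $\rho\succeq\mathbb I/(2d)$ has $\nabla^2_{\mathcal V}f(\rho)\ge2/(5u_0)=c\,d^3/\varepsilon^2$. ∎

## Appendix C: Proof of Lemma 7.1

Write $\rho_0=\sum_i\alpha_i|i\rangle\langle i|$, and put $k_i=\lfloor d\alpha_i\rfloor+1$. Then $\sum_ik_i\le2d$. Let $\mathcal N$ apply the isometry
$$|i\rangle\mapsto k_i^{-1/2}\sum_{l=1}^{k_i}|i,l\rangle\otimes|l\rangle$$
and discard the last register. The output space embeds in $\mathbb C^{2d}$. The state $\mathcal N(\rho_0)$ is diagonal, with entries $\alpha_i/k_i\le1/d$.

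Let $\Delta=\rho-\rho_0$. The entry $\Delta_{ij}$ appears $\min\{k_i,k_j\}$ times in $\mathcal N(\Delta)$, scaled by $(k_ik_j)^{-1/2}$. Hence
$$\|\mathcal N(\Delta)\|_{\rm HS}^2=\sum_{i,j}\frac{|\Delta_{ij}|^2}{\max\{k_i,k_j\}}.$$
Choose a unitary $O$ with $\operatorname{Tr}[O\Delta]=\|\Delta\|_1$. By Cauchy–Schwarz,
$$\|\Delta\|_1^2\le\|\mathcal N(\Delta)\|_{\rm HS}^2\sum_{i,j}|O_{ji}|^2(k_i+k_j)\le4d\,\|\mathcal N(\Delta)\|_{\rm HS}^2.\qquad∎$$
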